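# Reconciling Independence of Clones with No Favorite Betrayal by Allowing Indifferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Instant Runoff Voting (IRV) is independent of clones: similar candidates do not split the vote. Approval Voting is free of favorite betrayal: no voter ever needs to put another candidate above her favorite. Delemazure and Peters combined the two methods into Approval-IRV, a rule for rankings with indifferences. It keeps the first guarantee and loses the second.

We show that the two guarantees are compatible when ballots are weak orders. For any numbers of voters and candidates, we construct two anonymous, neutral, polynomial-time rules that are free of favorite betrayal when tied outcomes are resolved by a fixed order. They also satisfy independence of clones, respect for cohesive majorities, and indifference monotonicity, the three axioms on which the case for Approval-IRV rests. One of them satisfies later-no-harm, and the other agrees with Approval Voting on approval ballots.

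Both rules elect the candidate whose opponents form the weakest alliance, measured on a graph of voters. On profiles of linear orders, they respect mutual majorities and have metric distortion at most 5. They do not extend IRV, and they are not fully monotonic.

## 1 Introduction

Instant Runoff Voting (IRV) and Approval Voting are two remedies for the spoiler effect, and they come with different guarantees. IRV is *independent of clones* [Tideman 1987]. If a candidate is replaced by several similar ones, then their camp wins exactly when the original candidate did, however voters order them. Approval Voting has *no favorite betrayal*. Whatever the other voters do, each voter has a best response that gives her true favorite the top position.

Ballots with indifferences seem to offer a way to have both, since a voter can rank her favorite level with a compromise candidate. This is one of the motivations of Delemazure and Peters [2024] for *Approval-IRV*. In each round, that rule gives a point to every candidate that a voter ranks highest among those remaining, and removes a candidate with the fewest points. As they point out, it reduces the incentive for favorite betrayal without removing it. Figure 1 gives an example.

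| 5 voters | 1 voter | 1 voter | 6 voters |
|:-:|:-:|:-:|:-:|
| $a\succ b\succ c$ | $b\succ a\succ c$ | $b\succ c\succ a$ | $c\succ b\succ a$ |

*Figure 1. Approval-IRV eliminates $b$ and elects $c$. Two voters from the first group can elect $b$ by reporting $b\succ a\succ c$. If they keep $a$ in first place, alone or tied, then $b$ is eliminated first and $c$ wins.*

Delemazure and Peters prove that, with at least four candidates, no other elimination scoring rule is independent of clones and respects cohesive majorities. So the problem cannot be repaired within that class while keeping these two axioms. They ask whether a natural rule outside the class satisfies both.

In this paper, we give such rules and show that they remove the need for favorite betrayal altogether. Call two voters *allied against* a candidate $c$ if each of them prefers some favorite of the other to $c$. For each candidate, this defines a graph on the voters. A *Least Opposition* (LO) rule elects the candidate whose graph is weakest. There are two versions, Strict-LO and Weak-LO, which differ in how they treat indifferences below first place.

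Two features of these graphs make the construction work. First, a voter who has $w$ in first place belongs to no alliance against $w$. Adding her favorite next to $w$ then leaves the opposition to $w$ unchanged, and can only strengthen the opposition to third candidates. Second, cloning creates new alliances only among voters who rank all the clones above everyone else. These voters are already fully allied against every non-clone, so their disagreements cannot hand the election to one.

**Prior discussion in the literature.** The favorite betrayal criterion comes from the electoral reform community, where it is associated with Ossipoff. Small [2010] gives a formal treatment. Simmons and Smith [2007] showed in an informally published note that, under some background assumptions, no rule for strict rankings satisfies it together with independence of clones. We know of no earlier resolution for rankings with ties. Approval Voting and score voting are often credited with both properties, but only for clones that receive equal or nearly equal ratings. If voters may rank clones strictly, then counting approvals for first-ranked candidates splits the vote just as plurality does.

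Our rules have three close relatives. Minimax with pairwise opposition was observed, notably by Venzke, to avoid favorite betrayal and satisfy later-no-harm, but it fails independence of clones. Woodall's [1997] Descending Solid Coalitions and Descending Acquiescing Coalitions obtain independence of clones by looking only at united groups, but they allow favorite betrayal. Our strict and weak versions mirror his. Finally, on linear orders our graphs are the symmetric parts of the complements of the domination graphs of Gkatzelis, Halpern, and Shah [2020], whose matching lemma we use in Section 5.

**Our results.** Our main result is a possibility theorem.

**Theorem 1.1.** *For any numbers of voters and candidates, Strict-LO and Weak-LO are anonymous, neutral, and computable in polynomial time. On the domain of all weak orders:*

1. *both satisfy independence of clones, respect for cohesive majorities, and indifference monotonicity;*
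2. *both have no favorite betrayal under every fixed tie-breaking order, even for groups of voters with the same favorites;*
3. *Strict-LO satisfies later-no-harm, and Weak-LO agrees with Approval Voting on dichotomous profiles.*

Part 1 is proved in Theorems 3.2, 3.4 and 4.5, part 2 in Corollary 4.3, and part 3 in Theorem 4.6. The running time is treated in Theorem 5.2, which also shows that tied outcomes are rare in large random electorates when the candidate set is fixed and every linear order has positive probability.

On profiles of linear orders, both rules retain IRV's guarantee to mutual majorities and have metric distortion at most 5 (Theorem 5.1). They do not agree with IRV there. This cannot be avoided if one wants both independence of clones and *favorite safety*, the property from which we derive part 2 (Proposition 4.4).

| | Approval-IRV | Strict-LO | Weak-LO |
|---|:-:|:-:|:-:|
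| Independence of clones | ✓ | ✓ | ✓ |
| Respect for cohesive majorities | ✓ | ✓ | ✓ |
| Indifference monotonicity | ✓ | ✓ | ✓ |
| No favorite betrayal | ✗ | ✓ | ✓ |
| Agrees with IRV on linear orders | ✓ | ✗ | ✗ |

*Table 1. The new rules compared with Approval-IRV.*

## 2 Preliminaries

There is a finite set $C$ of candidates and a set $N=\{1,\dots,n\}$ of voters.

**Weak orders.** A profile $P$ gives each voter $i$ a weak order $\succcurlyeq_i$ on $C$, with strict part $\succ_i$. We write $\mathrm{top}_i$ for her highest indifference class and call its members her *favorites*. She *opposes* $c$ if $c\notin\mathrm{top}_i$. A ballot is *linear* if it has no indifferences, and *dichotomous* if it has at most two indifference classes. Objects derived from profiles $P'$ and $\hat P$ carry a prime or a hat.

**Voting rules.** A rule $f$ assigns a non-empty set of tied winners to every profile. Given a linear order $\rhd$ on $C$, we write $f^\rhd(P)$ for the $\rhd$-first member of $f(P)$.

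**Opposition graphs.** A *graph* is a symmetric subset of $N\times N$, with loops allowed. For $S\subseteq N$, let $K_S=S\times S$. If $c\in\mathrm{top}_i$, put $U_i(c)=\emptyset$. Otherwise put

$$U_i(c)=\{d: d\succ_i c\}\quad\text{(strict version)},\qquad U_i(c)=\{d:d\succcurlyeq_i c\}\quad\text{(weak version)}.$$

The *opposition graph* of $c$ is

$$G_c=\{(i,j):\ \mathrm{top}_j\cap U_i(c)\ne\emptyset\ \text{ and }\ \mathrm{top}_i\cap U_j(c)\neq\emptyset\}.$$

Every voter who opposes $c$ has a loop in $G_c$. The other voters lie on no edge.

**Least Opposition rules.** For a graph $G$, let

$$\beta(G)=\max\{|I|+|I'|:\ I,I'\subseteq N,\ I\times I'\subseteq G\}.$$

Empty sets are allowed, so $\beta(G)\ge n$. Let $\rho(G)$ be the largest eigenvalue of the $0/1$ adjacency matrix of $G$. The *strength* of $G$ is the pair

$$\Phi(G)=(\beta(G),\rho(G)),$$

and strengths are compared lexicographically. One can read $\rho$ as the size of the opposition, discounted for disunity. The coordinate $\beta$ gives priority to alliances of majority size. It is needed only for Theorem 5.1.

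**Definition 2.1.** *Strict-LO* and *Weak-LO* select the candidates $c$ that minimize $\Phi(G_c)$, using the strict and the weak version of $U_i$, respectively.

Both rules are clearly anonymous and neutral. Unless we say otherwise, every argument applies to both. Sections 3 and 4 use only the following properties of $\Phi$, which we prove in Appendix A.1. Write $\kappa(s)=(\max\{n,2s\},s)$, and note that $\kappa$ is strictly increasing.

**Lemma 2.2.** *Let $G,H$ be graphs and let $S\subseteq N$.*

- *(a) If $G\subseteq H$, then $\Phi(G)\le\Phi(H)$.*
- *(b) $\Phi(K_S)=\kappa(|S|)$.*
- *(c) If $G\subseteq K_{N\setminus S}$, then $\Phi(G\cup K_S)=\max\{\Phi(G),\kappa(|S|)\}$.*

In Figure 1, the graph $G_b$ consists of disjoint cliques of sizes 5 and 6, so it has strength $(13,6)$. The graph $G_a$ contains a clique of size 7. The opponents of $c$ form a connected graph that properly contains a clique of size 6, so $\rho(G_c)>6$. Hence both rules elect $b$ from the sincere ballots.

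## 3 Independence of clones and respecting cohesive majorities

We begin with the two axioms that characterize Approval-IRV among elimination scoring rules. We use them in the same form as Delemazure and Peters [2024].

### 3.1 Independence of clones

A non-empty set $X\subseteq C$ is a *clone set* if, on each ballot, each candidate outside $X$ is strictly above all of $X$, tied with all of $X$, or strictly below all of $X$. Fix $\hat x\in X$, and let $\hat P$ be the profile obtained by deleting $X\setminus\{\hat x\}$. Put $\hat c=\hat x$ for $c\in X$, and $\hat c=c$ for $c\notin X$.

**Definition 3.1.** A rule $f$ is *independent of clones* if $f(\hat P)=\{\hat c:c\in f(P)\}$ for every profile $P$, clone set $X$, and $\hat x\in X$.

Cloning can strengthen the opposition to every one of the clones. The proof shows that this only matters when the clones are ahead of all other candidates, and that one of them then stays ahead.

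**Theorem 3.2.** *Strict-LO and Weak-LO are independent of clones.*

*Proof.* The case $X=C$ is trivial, so suppose that $Y=C\setminus X$ is non-empty. Let

$$J=\{i:\mathrm{top}_i\subseteq X\},\qquad L=\{i:\mathrm{top}_i\subseteq Y\}.$$

Because $X$ is a clone set, voters in $J$ rank all of $X$ strictly above all of $Y$, and voters outside $J\cup L$ have all of $X$ among their favorites. For each of the three kinds of voter, the set of favorites in $\hat P$ is $\{\hat t:t\in\mathrm{top}_i\}$.

*Step 1: non-clones.* Let $b\in Y$. The same voters oppose $b$ in both profiles, and on each ballot, every candidate $t$ compares with $b$ as $\hat t$ does. Hence $G_b=\hat G_b$. Moreover, every voter in $J$ strictly prefers the favorites of all voters in $J$ to $b$, so $K_J\subseteq G_b$. Thus

$$\nu:=\min_{b\in Y}\Phi(G_b)$$

has the same value in both profiles, and $\nu\ge\kappa(|J|)$.

*Step 2: clones.* In $\hat P$, the opponents of $\hat x$ are exactly the voters in $L$. In $P$, the opponents of $x\in X$ are the voters in $L\cup J_x$, where $J_x=\{i\in J:x\notin\mathrm{top}_i\}$.

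The favorites of voters in $L$ lie in $Y$, and they compare with $x$ as they do with $\hat x$. So $G_x$ and $\hat G_{\hat x}$ agree on $L\times L$. If $i\in J$ and $j\in L$, then $U_i(x)\subseteq X$ and $\mathrm{top}_j\subseteq Y$, so $(i,j)\notin G_x$. Therefore

$$\hat G_{\hat x}\ \subseteq\ G_x\ \subseteq\ \hat G_{\hat x}\cup K_{J_x}.$$

Put $\hat\mu=\Phi(\hat G_{\hat x})$. Since $\hat G_{\hat x}\subseteq K_L$ and $L\cap J_x=\emptyset$, Lemma 2.2 gives

$$\hat\mu\le\Phi(G_x)\le\max\{\hat\mu,\kappa(|J_x|)\}.\tag{1}$$

*Step 3: winners.* Let $\mu=\min_{x\in X}\Phi(G_x)$. If $J=\emptyset$, then every $G_x$ equals $\hat G_{\hat x}$, so $\mu=\hat\mu$. Otherwise, choose a clone $x$ that is a favorite of some voter in $J$. Then $\kappa(|J_x|)<\kappa(|J|)\le\nu$. By (1), we conclude that in all cases either $\mu=\hat\mu$, or both $\mu$ and $\hat\mu$ are strictly below $\nu$.

Some clone wins in $P$ exactly when $\mu\le\nu$. A candidate $b\in Y$ wins in $P$ exactly when $\Phi(G_b)=\nu\le\mu$. The winners in $\hat P$ are described by the same conditions with $\hat\mu$ in place of $\mu$. By the previous paragraph, this substitution changes neither condition. ∎

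It follows that the tie-broken rules are also unaffected by cloning, provided that the clones are consecutive in $\rhd$.

### 3.2 Respecting cohesive majorities

**Definition 3.3.** A rule *respects cohesive majorities* if, whenever a set $S$ of more than $n/2$ voters has a common favorite, every winner is a favorite of some member of $S$.

**Theorem 3.4.** *Strict-LO and Weak-LO respect cohesive majorities.*

*Proof.* Let $a$ be a common favorite of $S$, and let $c$ be a favorite of no member of $S$. Every member strictly prefers $a$ to $c$, so $K_S\subseteq G_c$. No member opposes $a$, so $G_a\subseteq K_{N\setminus S}$. Hence

$$\Phi(G_a)\le\kappa(n-|S|)<\kappa(|S|)\le\Phi(G_c),$$

and $c$ loses. ∎

## 4 Favorite betrayal and monotonicity

We now consider changes to ballots. Let $P$ and $P'$ be profiles with the same voters and candidates, and let $f$ be one of our rules. We use two observations repeatedly.

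**(O1)** If $\mathrm{top}_i\subseteq\mathrm{top}'_i$ and $U_i(c)\subseteq U'_i(c)$ for every voter $i$ who opposes $c$ in $P$, then $G_c\subseteq G'_c$.

**(O2)** If $w\in f(P)$, $b\in f(P')$, $G'_w\subseteq G_w$ and $G_b\subseteq G'_b$, then $w\in f(P')$ and $b\in f(P)$.

The first is immediate from the definition of $G_c$. The second holds because

$$\Phi(G'_w)\le\Phi(G_w)\le\Phi(G_b)\le\Phi(G'_b)\le\Phi(G'_w)$$

forces equality throughout.

### 4.1 No favorite betrayal

A single-valued rule $g$ has *no favorite betrayal* if the following holds. Take any profile $P$ of submitted ballots, and any group $S$ of voters whose true preferences have the same top class $F$. Then the members of $S$ can switch to ballots that have all of $F$ in first place, possibly tied with others, and obtain a winner that each of them truly likes at least as much as $g(P)$. The case $|S|=1$ is the usual criterion [Small 2010].

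We prove a more explicit property, which says which ballots to use. It is a variant of Venzke's "sincere favorite" criterion. To *lift* a set $B$ on a ballot is to add its members to the top class, leaving the order of the other candidates unchanged.

**Definition 4.1.** A rule $f$ is *favorite-safe* if the following always holds. Let $w\in f(P)$, and obtain $P'$ by letting each voter $i$ in a set $S$ lift $\{w\}\cup A_i$, for arbitrary sets $A_i\subseteq C$. Put $A=\bigcup_{i\in S}A_i$. If $b\in f(P')\setminus A$, then $b\in f(P)$ and $w\in f(P')$.

When winners are unique, this says that the new winner is $w$ or one of the other lifted candidates.

**Theorem 4.2.** *Strict-LO and Weak-LO are favorite-safe.*

*Proof.* The case $b=w$ is trivial, so let $b\in f(P')$ lie outside $A\cup\{w\}$. A voter who opposes $w$ in $P'$ is not in $S$, so her ballot is unchanged. Applying (O1) with the two profiles exchanged gives $G'_w\subseteq G_w$.

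Now let $i$ oppose $b$ in $P$. Since $b$ was not lifted, she still opposes $b$ in $P'$. She has lost no favorites, and every candidate that she ranked strictly (or weakly) above $b$ is still ranked so. By (O1), $G_b\subseteq G'_b$. The claim follows from (O2). ∎

**Corollary 4.3.** *If $f$ is Strict-LO or Weak-LO, then $f^\rhd$ has no favorite betrayal for every tie-breaking order $\rhd$.*

*Proof.* Let $w=f^\rhd(P)$, let every member of $S$ lift $\{w\}\cup F$, and let $b$ be the new tie-broken winner. If $b\in F$, then $b$ is a best outcome for every member. Otherwise, by Theorem 4.2, both $b$ and $w$ belong to both $f(P)$ and $f(P')$. Each is $\rhd$-first in one of these sets, so $b=w$. ∎

No way of generalizing IRV to weak orders can match Theorems 3.2 and 4.2.

**Proposition 4.4.** *No rule defined for all numbers of voters and candidates is favorite-safe, is independent of clones, and agrees with IRV on linear orders.*

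*Proof.* Consider the profile

| 6 voters | 2 voters | 4 voters | 5 voters |
|:-:|:-:|:-:|:-:|
| $x\succ x'\succ y\succ z$ | $x'\succ y\succ x\succ z$ | $y\succ z\succ x\succ x'$ | $z\succ x\succ x'\succ y$ |

IRV eliminates $x'$, then $z$, and elects $x$. Let the second group lift $x$, so that its ballots become $\{x,x'\}\succ y\succ z$. By favorite safety with $A=\emptyset$, candidate $x$ still wins. Now $\{x,x'\}$ is a clone set, so $x$ also wins after $x'$ is deleted. But the resulting profile is linear, and IRV eliminates $y$ and then elects $z$ by 9 votes to 8. ∎

### 4.2 Indifference monotonicity

A rule is *indifference monotonic* if a winner $w$ keeps winning when some voters who rank $w$ in a class of its own merge it into the class just above [Delemazure and Peters 2024]. Our rules allow many more changes. To *raise* $w$ on a ballot is to weakly improve its comparison with every other candidate, keeping the order on $C\setminus\{w\}$ fixed.

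**Theorem 4.5.** *Under Strict-LO and Weak-LO, a winner $w$ keeps winning if it is raised on some ballots, provided that $\mathrm{top}_i\subseteq\mathrm{top}'_i$ for all $i$. In particular, both rules are indifference monotonic.*

*Proof.* Raising $w$ cannot bring any other candidate into the top class. So a voter who opposes $w$ in $P'$ has $\mathrm{top}'_i=\mathrm{top}_i$ and $U'_i(w)\subseteq U_i(w)$. By (O1), $G'_w\subseteq G_w$. A voter who opposes $b\neq w$ in $P$ still does so in $P'$, and has $U_i(b)\subseteq U'_i(b)$. By (O1), $G_b\subseteq G'_b$. Take any $b\in f(P')$. Either $b=w$, or (O2) gives $w\in f(P')$. ∎

### 4.3 Later-no-harm and approval ballots

A rule satisfies *later-no-harm* if a winner $w$ keeps winning when voters break ties inside indifference classes that they rank strictly below $w$. This includes Woodall's [1997] original condition, in which a voter extends a truncated ranking. Here the two versions of our rule part ways.

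**Theorem 4.6.** *Strict-LO satisfies later-no-harm. On dichotomous profiles, Weak-LO selects exactly the candidates that are favorites of the most voters.*

*Proof.* In the strict version, breaking ties below $w$ leaves all sets $\mathrm{top}_i$ and $U_i(w)$ unchanged, and can only enlarge the other sets $U_i(b)$. So $G'_w=G_w$, and $G_b\subseteq G'_b$ for all $b$. By (O2), $w$ keeps winning.

In the weak version, a dichotomous voter who opposes $c$ has $U_i(c)=C$. So $G_c$ is the clique on the opponents of $c$. By Lemma 2.2(b), the winners are the candidates with the fewest opponents. ∎

## 5 Linear orders, computation, and ties

### 5.1 Linear orders

On linear orders, a rule *respects mutual majorities* if all winners lie in $T$ whenever more than half of the voters rank the non-empty set $T$ above $C\setminus T$. It has *metric distortion* at most $D$ if every winner $w$ satisfies

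$$\sum_{i\in N} d(i,w)\le D\sum_{i\in N} d(i,o)\qquad\text{for all }o\in C,$$

for every pseudometric $d$ on $N\cup C$ such that $a\succ_i b$ implies $d(i,a)\le d(i,b)$. IRV respects mutual majorities, but its distortion grows without bound in the number of candidates [Anshelevich et al. 2018].

**Theorem 5.1.** *On profiles of linear orders, Strict-LO and Weak-LO coincide, respect mutual majorities, and have metric distortion at most 5.*

*Proof.* Let $t_i$ be the favorite of voter $i$. In both versions, $(i,j)\in G_c$ exactly when $t_j\succ_i c$ and $t_i\succ_j c$. So the rules coincide.

Gkatzelis, Halpern, and Shah [2020] show that there are a candidate $c$ and a permutation $\pi$ of $N$ with $c\succcurlyeq_i t_{\pi(i)}$ for all $i$. We recall the proof of Kizilkaya and Kempe [2022]. Give each voter $j$ a token labeled $t_j$. In turn, each voter $i$ removes a remaining token whose label she likes least, and $\pi(i)$ is its owner. Take $c$ to be the label of the last token removed.

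No pair $(i,\pi(i))$ lies in $G_c$. So $I\times I'\subseteq G_c$ implies $\pi(I)\cap I'=\emptyset$, and hence $|I|+|I'|\le n$. Thus $\beta(G_c)=n$, and every winner $w$ has $\beta(G_w)=n$.

If a majority $S$ ranks $T$ above the rest and $b\notin T$, then $K_S\subseteq G_b$. Hence $\beta(G_b)\ge2|S|>n$, and $b$ loses.

For the distortion, let $w$ be a winner. Since $\beta(G_w)=n$, for each $I\subseteq N$ at most $n-|I|$ voters are adjacent in $G_w$ to all of $I$. By Hall's theorem, there is a permutation $\sigma$ with $(i,\sigma(i))\notin G_w$ for all $i$. Fix $o\in C$ and write $d_i=d(i,o)$. For any voters $i$ and $j$,

$$d(i,t_j)\le d(i,j)+d(j,t_j)\le d_i+2d_j.$$

Let $j=\sigma(i)$. If $w\succcurlyeq_i t_j$, then $d(i,w)\le d_i+2d_j$. Otherwise $w\succcurlyeq_j t_i$, and

$$d(i,w)\le d(i,j)+d(j,t_i)\le3d_i+2d_j.$$

In both cases $d(i,w)\le 3d_i+2d_{\sigma(i)}$. Summing over $i$ gives the bound 5. ∎

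### 5.2 Computation and ties

Axioms for set-valued rules can be easy to satisfy by declaring many ties. Our rules do not rely on this. The proof of the next theorem is in Appendix A.2.

**Theorem 5.2.** *The winners of Strict-LO and Weak-LO can be computed exactly in polynomial time. If $C$ is fixed and ballots are drawn independently from a fixed distribution over weak orders that gives every linear order positive probability, then each rule has a unique winner with probability $1-O(n^{-1/2})$.*

## 6 Conclusion and Future Work

Once ballots may contain indifferences, a rule can be independent of clones, respect cohesive majorities, and satisfy later-no-harm without ever requiring a voter to betray her favorite. Two restrictions in our theorems are necessary for our rules, and each leads to an open question.

The first is the proviso in Theorem 4.5. Take two ballots $a\succ b\succ c$, three ballots $b\succ c\succ a$, two ballots $\{a,c\}\succ b$, and one ballot $\{b,c\}\succ a$. Both rules elect $c$. If the ballots $\{a,c\}\succ b$ become $c\succ a\succ b$, both elect $b$. Can a rule with the properties in parts 1 and 2 of Theorem 1.1 be anonymous, neutral, rarely tied, and fully monotonic?

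The second is that the guarantee to mutual majorities does not extend to all weak orders, as it does for Approval-IRV. Take seven voters, a candidate $c$, and candidates $t_{jk}$ for all ordered pairs of distinct voters. Voter $i$ ranks the candidates $t_{ik}$ first, the candidates $t_{ji}$ second, and the other candidates $t_{jk}$ third. Four voters rank $c$ strictly last, and three add it to their top class. Then $G_c$ is a clique of size 4, while every other opposition graph contains a clique of size 5, so $c$ wins. Can the full guarantee be added to Theorem 1.1?

Finally, we have not tested the rules on election data. It would be useful to know how often they differ from Approval-IRV, and how often voters gain by misreporting their lower preferences.

## References

- E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl, and P. Skowron. 2018. Approximating optimal social choice under metric preferences. *Artificial Intelligence* 264.
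- S. Basu, R. Pollack, and M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.
- T. Delemazure and D. Peters. 2024. Generalizing Instant Runoff Voting to allow indifferences. arXiv:2404.11407.
- V. Gkatzelis, D. Halpern, and N. Shah. 2020. Resolving the optimal metric distortion conjecture. *FOCS*. arXiv:2004.07447.
- F. E. Kizilkaya and D. Kempe. 2022. Plurality Veto: A simple voting rule achieving optimal metric distortion. *IJCAI*.
- F. W. Simmons and W. D. Smith. 2007. Online note on favorite betrayal and clone immunity in rank-order voting. Center for Range Voting.
- A. Small. 2010. Geometric construction of voting methods that protect voters' first choices. arXiv:1008.4331.
- T. N. Tideman. 1987. Independence of clones as a criterion for voting rules. *Social Choice and Welfare* 4.
- K. Venzke. Posts on minimax with pairwise opposition and the sincere favorite criterion. *election-methods* mailing list.
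- D. R. Woodall. 1997. Monotonicity of single-seat preferential election rules. *Discrete Applied Mathematics* 77.

## A Delayed Proofs

We use the following part of the Perron–Frobenius theorem. If $0\le M\le M'$ entrywise, then the spectral radius of $M$ is at most that of $M'$. The inequality is strict if $M'$ is irreducible and $M\ne M'$. For an adjacency matrix, the spectral radius is the largest eigenvalue.

### A.1 Proof of Lemma 2.2

Part (a) holds because neither $\beta$ nor $\rho$ decreases when edges are added. Part (b) holds because $\beta(K_S)=\max\{n,2|S|\}$ and $\rho(K_S)=|S|$.

For (c), suppose that $I$ and $I'$ are non-empty and $I\times I'\subseteq G\cup K_S$. No edge joins $S$ to $N\setminus S$, so $I\cup I'$ lies within one of these two sets. Hence

$$\beta(G\cup K_S)=\max\{\beta(G),\beta(K_S)\}.$$

The adjacency matrix is block diagonal, so also $\rho(G\cup K_S)=\max\{\rho(G),|S|\}$. Thus $\Phi(G\cup K_S)$ is the coordinatewise maximum of $\Phi(G)$ and $\Phi(K_S)$. To see that this equals their lexicographic maximum, we show that one of the two pairs is at least the other in both coordinates.

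- If $\beta(G)=\beta(K_S)$, this is immediate.
- If $\beta(K_S)>\beta(G)$, then $2|S|>n$. So $\rho(G)\le n-|S|<|S|$.
- If $\beta(G)>\beta(K_S)$, then $\beta(G)>n$. So there are non-empty sets $I,I'\subseteq N\setminus S$ with $I\times I'\subseteq G$ and $|I|+|I'|>n$. Then $|I\cap I'|\ge|I|+|I'|-(n-|S|)>|S|$. Since $K_{I\cap I'}\subseteq G$, we get $\rho(G)>|S|$. ∎

### A.2 Proof of Theorem 5.2

*Computation.* The opposition graphs can be built in polynomial time. Given a graph $G$, form the bipartite graph on two copies of $N$ whose edges are the pairs not in $G$. Its independent sets correspond to the pairs $(I,I')$ with $I\times I'\subseteq G$. By König's theorem, $\beta(G)$ is $2n$ minus the size of a maximum matching in this bipartite graph.

The number $\rho(G)$ is the largest real root of the characteristic polynomial of the adjacency matrix. This polynomial has degree $n$ and integer coefficients of polynomial bit length. It can be computed in polynomial time, and real roots of such polynomials can be compared exactly in polynomial time [Basu, Pollack, and Roy 2006].

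*Ties.* Fix distinct candidates $a$ and $b$. By a union bound, it suffices to show that $\Delta=\rho(G_b)-\rho(G_a)$ is zero with probability $O(n^{-1/2})$. Let $r$ be a linear order with $a$ first and $b$ last, and let $\bar r$ be its reverse.

Suppose that $P$ contains every linear order other than $r$ and $\bar r$, and obtain $P'$ by switching one voter $v$ from $\bar r$ to $r$. We claim that $\Delta$ strictly increases. Voter $v$ does not oppose $a$ in $P'$, so $G'_a\subseteq G_a$. She does not oppose $b$ in $P$, and she has a loop in $G'_b$, so $G_b\subsetneq G'_b$.

Moreover, $G'_b$ is connected on the opponents of $b$. Indeed, $P'$ contains every linear order with $b$ last, and the voters casting these orders are pairwise adjacent. Any opponent of $b$ has a favorite $t\ne b$, and is adjacent to a voter whose linear order has $t$ first and $b$ last. Applying the Perron–Frobenius theorem on the set of opponents of $b$ in $P'$ gives $\rho(G'_b)>\rho(G_b)$. This proves the claim.

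Let $p,\bar p>0$ be the probabilities of $r$ and $\bar r$. Condition on the set $Z$ of voters who cast one of these two ballots, and on the ballots of all other voters. Except with exponentially small probability, $|Z|\ge(p+\bar p)n/2$ and every other linear order occurs. In that event, the claim shows that $\Delta$ is a strictly increasing function of the number of voters who cast $r$. So it is zero for at most one value of this number. The number is binomial with parameters $|Z|$ and $p/(p+\bar p)$, and therefore takes any given value with probability $O(n^{-1/2})$. ∎
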